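# Beyond Ball Carving: The Limits of Multi-Vector Query Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-vector retrieval models score a query against a document by Chamfer similarity, at a cost proportional to the number of query vectors. The MUVERA system of Dhulipala et al. lowers this cost by *ball carving*, which replaces each cluster of similar query vectors by its sum. We ask how few vectors can replace a query of $n$ unit vectors, in unrestricted dimension, if the score of every document of at most $m$ unit vectors must be preserved to within $\epsilon n$.

For $\epsilon\le 1/128$ and $2\le m\le e^{1/\epsilon^2}$, we prove that the worst-case answer is $\Theta(\min\{n,\ m\log m/\epsilon^2\})$. The lower bound allows arbitrary replacement vectors, and uniform sampling attains it. Merging is exponentially worse: for all $m\ge2$ and $\epsilon\le1/128$, the best partition into summed clusters needs $m^{\Theta(1/\epsilon^2)}$ clusters in the worst case over queries of all lengths. Our main tool is a Rademacher bound for maxima of linear functions with no logarithmic dependence on the sample size. It also shows that $m$-means on the unit ball of Hilbert space has expected uniform deviation $O(\sqrt{m\log m/N})$ from $N$ samples, which is tight for $N\ge m\ln^2m$.

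## 1 Introduction

Late-interaction models such as ColBERT [1] represent a text by one vector per token. To score a document, each query vector is matched to its best document vector, and the resulting inner products are added. Removing query vectors therefore saves work on every candidate that is scored.

MUVERA [2] retrieves candidates with a single-vector proxy and then re-ranks them by Chamfer similarity. Before re-ranking, it greedily groups query vectors whose inner product with a chosen center is at least $\tau$, and sums each group. On MS MARCO, with $\tau=0.7$, this leaves 5.9 of the 32 query vectors on average, at almost no cost in recall. Its authors take this as evidence that queries have more vectors than they need. They give no guarantee for this step, which leaves two questions. How far can a query be compressed by any method? And can a better clustering rule reach that limit?

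**Contributions.** We answer both questions in the worst case, for documents of at most $m\ge2$ vectors, normalized error $\epsilon\le1/128$, and unrestricted dimension and query length.

| Compressed query | Vectors necessary | Vectors sufficient |
|---|---|---|
| Arbitrary vectors | $\Omega\big(m\min\{\log m,\epsilon^{-2}\}/\epsilon^2\big)$ (Theorem 2.1) | $O(m\log m/\epsilon^2)$, by sampling (Theorem 2.2) |
| Sums of clusters | $m^{\Omega(1/\epsilon^2)}$ (Theorem 3.1) | $m^{O(1/\epsilon^2)}$ (Theorem 3.2) |

The first row is tight up to an absolute constant whenever $m\le e^{1/\epsilon^2}$. In that range, no compressor beats uniform sampling by more than a constant factor in the worst case. The lower bound in the second row extends to every compression that, like ball carving, never overestimates the score of any finite set of vectors.

### 1.1 Chamfer Similarity and the Query Compression Problem

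For a nonempty finite set $P\subset\mathbb R^d$ and a list $Q$ of vectors, write
$$h_P(q)=\max_{p\in P}\langle q,p\rangle,\qquad \mathrm{CH}(Q,P)=\sum_{q\in Q}h_P(q).$$
A *query* is a list of $n$ unit vectors, with repetitions allowed. An *$m$-document* is a nonempty set of at most $m$ unit vectors. A list $Q'=(c_1,\dots,c_k)$ of arbitrary vectors in $\mathbb R^d$ is an *$(m,\epsilon)$-compression* of $Q$, of size $k$, if
$$|\mathrm{CH}(Q',P)-\mathrm{CH}(Q,P)|\le\epsilon n\quad\text{for every $m$-document }P .$$

We call $Q'$ a *merging* if its vectors are the sums of the parts of a partition of $Q$. We call it *one-sided* if $\mathrm{CH}(Q',P)\le \mathrm{CH}(Q,P)$ for every nonempty finite $P\subset\mathbb R^d$, of any size and with any norms. Since $h_P$ is subadditive, every merging is one-sided. Throughout, $c$, $C$ and the constants in asymptotic notation are positive and absolute.

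### 1.2 Our Approach: Counting the Information in the Winning Token

Both bounds in the first row come from one quantity: the identity of the document vector that wins a maximum carries up to $\ln m$ nats.

For the lower bound, we build documents that use all of this information, so that about $m\log m/\epsilon^2$ query vectors can be given independent scores. Comparing two documents with their union then turns any compression of size $k$ into an approximate embedding of a large Hamming cube in $\ell_1^k$. A volume argument bounds $k$.

For the upper bound, we reveal a worst-case document at finer and finer precision. A standard chaining argument pays for the unknown winner at every scale. We charge each scale only for the information it reveals about the winner, and these charges total at most $\ln m$.

### 1.3 Related Work on Compression and Clustering

**Multi-vector retrieval.** Recent lower bounds concern the dimension of single-vector proxies for Chamfer similarity [3, 4, 5]. They do not apply to a compressed query, which is still scored by a sum of maxima. Pony et al. [6] consider both ball carving and random subsampling of query tokens. Compression of the document side is studied in [7, 8]. We know of no earlier worst-case analysis of ball carving.

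**Clustering.** For unit vectors, $\min_{p\in P}\|q-p\|^2=2-2h_P(q)$, so the closest earlier work concerns $m$-means with $N$ samples in a Hilbert ball. Biau, Devroye and Lugosi [9] proved the rate $O(m/\sqrt N)$. Fefferman, Mitter and Narayanan [10] obtained $\sqrt{m/N}$ up to polylogarithmic factors; see also Foster and Rakhlin [11]. The best bound of this form that we know is the excess risk bound $O(\log(N/m)\sqrt{m\log m/N})$ of Appert and Catoni [12]. Corollary 2.4 removes the factor $\log(N/m)$.

Bartlett, Linder and Lugosi [13] give an excess risk lower bound of order $\sqrt{m/N}$ in high dimension. Euclidean coresets require $\Omega(m/\epsilon^2)$ points [14], and more in some ranges [15]. Those results ask for relative error, a stronger demand than our additive one.

**Techniques.** An extra factor $\log m$ is known to occur in the VC dimension of $m$-fold unions [16, 17]. Our hard query exhibits it with a margin. The upper bound uses the selection bias inequality of Russo and Zou [18] and chaining by information, as in Asadi, Abbe and Verdú [19]. Its partitions are in the spirit of Eldan's entropy-efficient decompositions [20], and summing squares across scales follows Talagrand's treatment of ellipsoids [21]. Lemma B.1 is a finite form of Blackwell's theorem [22]. The clustering rule in Theorem 3.2 is a likelihood encoder [23] for a Gaussian channel.

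## 2 Compressed Queries

A compressor may output vectors that look nothing like the original ones, with real coordinates of unlimited precision. A lower bound therefore cannot simply count subsets or bits. We use the algebra of the maximum instead.

**The Union Identity.** Since $|a-b|=2\max\{a,b\}-a-b$, every list $Q$ satisfies
$$\sum_{q\in Q}|h_P(q)-h_{P'}(q)|=2\,\mathrm{CH}(Q,P\cup P')-\mathrm{CH}(Q,P)-\mathrm{CH}(Q,P').\tag{1}$$
A compression that preserves the scores of $m$-documents thus also preserves the $\ell_1$ distances between the score vectors of documents half as long.

**Tokens as Pointers.** Consider the query vectors $(a_u+b_v)/\sqrt2$, where the $a_u$ and $b_v$ are orthonormal and $u$ ranges over about $\log_2m$ values. Give each document token a binary name, written in the $a$-coordinates. A token that also has weight on $b_v$ wins the maximum for every query vector involving $b_v$. The scores of those query vectors then spell out its name. A unit vector has room for about $1/\epsilon^2$ coordinates of size $\epsilon$, and each of its $b$-coordinates controls about $\log m$ scores.

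**Sampling.** The matching construction draws $k$ vectors of $Q$ independently and uniformly, and multiplies each by $n/k$.

### 2.1 Theoretical Guarantees for Compressed Queries

The proofs for this section are in Appendix A. We begin with the lower bound.

**Theorem 2.1 (Lower Bound for All Compressions).** *Let $m\ge2$, $0<\epsilon\le1/128$ and $n\ge1$. There is a query of $n$ vectors in dimension $O(m/\epsilon^2)$ for which every $(m,\epsilon)$-compression has size at least*
$$c\cdot\min\Big\{n,\ \frac{m\min\{\ln m,\epsilon^{-2}\}}{\epsilon^2}\Big\}.$$

The proof does not use the linearity of $p\mapsto\langle c_l,p\rangle$. It applies to every score of the form $\sum_{l\le k}\max_{p\in P}\psi_l(p)$, with arbitrary real functions $\psi_l$.

**Theorem 2.2 (Sampling).** *Let $m\ge2$ and $\epsilon,\delta\in(0,1)$. For every query in every dimension, a sample of size $k\ge C(m\ln m+\ln(1/\delta))/\epsilon^2$ is an $(m,\epsilon)$-compression with probability at least $1-\delta$.*

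This follows from our main technical result. For a matrix $P\in\mathbb R^{m\times d}$, write $h_P(q)=\max_j(Pq)_j$.

**Theorem 2.3 (Rademacher Bound).** *Let $m\ge2$, $B>0$ and $q_1,\dots,q_n\in\mathbb R^d$, and let $\xi$ be uniform on $\{\pm1\}^n$. Then*
$$\mathbb E\sup_{\|P\|_F\le B}\ \sum_{i=1}^n\xi_i\,h_P(q_i)\ \le\ C\,B\,\Big(\ln m\sum_{i=1}^n\|q_i\|^2\Big)^{1/2}.$$

Finally, we record the consequence for clustering. For a random point $x$ and centers $z=(z_1,\dots,z_m)$, let $R(z)=\mathbb E\min_j\|x-z_j\|^2$. Let $R_N(z)$ be the corresponding average over $N$ independent samples.

**Corollary 2.4.** *Let $m\ge2$, and let $x$ and the centers lie in the unit ball of a separable Hilbert space. Then*
$$\mathbb E\sup_z|R_N(z)-R(z)|\le C\sqrt{m\ln m/N}.$$
*The expected excess risk of an empirical minimizer obeys the same bound. Conversely, if $N\ge m\ln^2m$, there is a distribution on a finite-dimensional unit sphere for which the supremum is at least $c\sqrt{m\ln m/N}$ for every sample.*

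## 3 Worst-Case Evaluation of Ball Carving

We first examine the threshold rule itself, and then all mergings.

**The Threshold Rule.** No choice of $\tau$ gives a size bound independent of $n$, even if $\tau$ is tuned to the query. Let $Q$ consist of $n/4$ copies of $a$, $n/4$ copies of $b$, and $n/2$ further distinct vectors, with all distinct vectors orthonormal. If $\tau>0$, ball carving leaves more than $n/2$ clusters. If $\tau\le0$, it merges everything, and the score of the document $\{a,b\}$ falls from $n/2$ to $n/4$.

**Arbitrary Mergings.** Even the best partition is far from the bound of Theorem 2.2.

**Theorem 3.1 (Lower Bound for Merging).** *Let $m\ge2$, $0<\epsilon\le1/128$ and $t=\lfloor(32\epsilon)^{-2}\rfloor$. For every $n\le\lceil m^{t/6}\rceil$, there is a query of $n$ vectors in dimension $mt$ for which every one-sided $(m,\epsilon)$-compression has size at least $n/4$. In particular, some query requires $m^{t/24}=m^{\Omega(1/\epsilon^2)}$ clusters.*

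The proof uses accuracy on only $t$ fixed documents, so knowing the corpus in advance does not help a merging. The exponent has the right order.

**Theorem 3.2 (Upper Bound for Merging).** *For $m\ge2$ and $\epsilon\in(0,1)$, every query in every dimension has a merging of size $m^{O(1/\epsilon^2)}$ that is an $(m,\epsilon)$-compression.*

Both proofs are in Appendix B.

## 4 Conclusion

For $\epsilon\le1/128$ and $2\le m\le e^{1/\epsilon^2}$, a long query can always be reduced to $O(m\log m/\epsilon^2)$ vectors, and in general no further. Restricting to cluster sums raises the worst-case size to $m^{\Theta(1/\epsilon^2)}$. The optimal size for $m>e^{1/\epsilon^2}$ remains open. We also do not know whether the factor $\sqrt{\log m}$ in Corollary 2.4 is needed for excess risk, as it is for uniform deviation.

**Broader Impacts and Limitations:** This work is theoretical, and we have not optimized its constants. The hard queries use dimension of order $m/\epsilon^2$, so better bounds may hold at a fixed small dimension. Our guarantee covers all documents at once; for a fixed list of $M\ge2$ candidates, Hoeffding's inequality already shows that $O(\log M/\epsilon^2)$ samples suffice. Our results do not contradict the experiments in [2], which concern short queries from a trained model.

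## A Missing Proofs from Section 2.1

### A.1 The Lower Bound

We first construct query vectors whose scores can be set independently.

**Lemma A.1.** *Let $m\ge2$ and $t\ge1$ be integers, and put $\gamma=1/(2\sqrt t)$. There is a set $Q_0$ of $\Omega(mt\min\{\ln m,t\})$ unit vectors in dimension $O(mt)$ with the following property. For every $X\in\{0,1\}^{Q_0}$, some set $P_X$ of at most $m/2$ unit vectors satisfies*
$$h_{P_X}(q)=\gamma(1+X_q)\quad\text{for all }q\in Q_0 .$$

*Proof.* It suffices to find tokens of norm at most 1. One extra coordinate, orthogonal to $Q_0$, then pads them to unit length.

If $m<8$, let $Q_0$ consist of $t$ orthonormal vectors, and use the single token $\gamma\sum_q(1+X_q)q$.

If $m\ge8$, put $s=\min\{\lfloor\log_2(m/4)\rfloor,t\}$ and $w=t\lfloor m/4\rfloor$. Take orthonormal vectors $a_1,\dots,a_s,b_1,\dots,b_w$, and let $Q_0$ consist of the $sw$ vectors $q_{uv}=(a_u+b_v)/\sqrt2$. View $X$ as an $s\times w$ matrix. Group equal columns together, and cut each group into as few parts of size at most $t$ as possible. There are at most $w/t+2^s\le m/2$ parts. For a part $S\subseteq[w]$ with common column $z\in\{0,1\}^s$, include the token
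$$p_S=\frac1{\sqrt{2t}}\Big(\sum_{u}z_ua_u+\sum_{v\in S}b_v\Big).$$
Its squared norm is at most $(s+t)/(2t)\le1$, and $\langle q_{uv},p_S\rangle=\gamma(z_u+\mathbf 1[v\in S])$. The part containing $v$ gives $\gamma(1+X_{uv})$. Every other part gives at most $\gamma$. ∎

*Proof of Theorem 2.1.* Apply Lemma A.1 with $t=\lfloor(128\epsilon)^{-2}\rfloor$, so that $\gamma\ge64\epsilon$. Let $n'=\min\{n,|Q_0|\}$. Form a query $Q$ of length $n$ from $n'$ vectors of $Q_0$, repeating each at least $\lfloor n/n'\rfloor\ge n/(2n')$ times. We index documents by $X\in\{0,1\}^{n'}$, setting unused bits to zero.

By Hoeffding's inequality, a Hamming ball of radius $n'/4$ contains at most an $e^{-n'/8}$ fraction of the cube. A greedy choice therefore gives a set $\mathcal C\subseteq\{0,1\}^{n'}$ of at least $e^{n'/8}$ points with pairwise distances at least $n'/4$. For distinct $X,Y\in\mathcal C$,
$$\frac{\gamma n}8\le\sum_{q\in Q}|h_{P_X}(q)-h_{P_Y}(q)|\le\gamma n.\tag{2}$$

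Let $Q'=(c_1,\dots,c_k)$ be an $(m,\epsilon)$-compression, and put $\Phi(X)=(h_{P_X}(c_l))_{l\le k}\in\mathbb R^k$. Each of $P_X$, $P_Y$ and $P_X\cup P_Y$ is an $m$-document. Applying (1) to both $Q$ and $Q'$ shows that $\|\Phi(X)-\Phi(Y)\|_1$ differs from the sum in (2) by at most $4\epsilon n\le\gamma n/16$. Hence
$$\frac{\gamma n}{16}\le\|\Phi(X)-\Phi(Y)\|_1\le\frac{17\gamma n}{16}.$$
The open $\ell_1$ balls of radius $\gamma n/32$ around the points $\Phi(X)$ are disjoint, and they all lie in one ball of radius $35\gamma n/32$. Comparing volumes gives $e^{n'/8}\le35^k$, so $k\ge n'/29$. Since $t=\Theta(\epsilon^{-2})$, the theorem follows. ∎

### A.2 The Rademacher Bound

We use the following standard facts. Entropies are in nats.

**Fact A.2** ([24, 25]).

1. *For distributions $\nu,\rho$ on a finite set and any real function $g$, we have $\mathbb E_\nu g\le \mathrm{KL}(\nu\|\rho)+\ln\mathbb E_\rho e^g$.*
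2. *An integer random variable of variance $x$ has entropy at most $\frac12\ln(2\pi e(x+\frac1{12}))$.*

For a partition $\mathcal A$ of $\{\pm1\}^n$, let $H(\mathcal A)$ be the entropy of the cell containing $\xi$. Given a cell $A$, put $\lambda=\mathbb E[\xi\mid A]$. Apply part 1 with $\nu$ uniform on $A$, $\rho$ uniform on the cube, and $g=\langle\lambda,\cdot\rangle$. This gives $\|\lambda\|^2\le\ln(1/\Pr[A])+\|\lambda\|^2/2$. Averaging over cells,
$$\mathbb E\,\big\|\mathbb E[\xi\mid\mathcal A]\big\|^2\le2H(\mathcal A).\tag{3}$$

**Setup.** Theorem 2.3 is trivial if all $q_i$ vanish. Otherwise, by homogeneity, assume
$$B=1,\qquad V:=\sum_i\|q_i\|^2=\frac1{\ln m}<2 .$$
For each $\xi$, fix a maximizing matrix $P=P(\xi)$. Let $f\in\mathbb R^n$ have coordinates $f_i=h_P(q_i)$, and let $J_i$ be the least index with $f_i=(Pq_i)_{J_i}$. We must prove that $\mathbb E\langle\xi,f\rangle=O(1)$.

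Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $\sum_iq_iq_i^\top$, with eigenvalues $\mu_\alpha\ge0$. These sum to $V$. Put $\sigma_\ell=2^{-\ell}$. At level $\ell\ge0$, call an index $\alpha$

- *low* if $\mu_\alpha\le\sigma_\ell^2$,
- *middle* if $\sigma_\ell^2<\mu_\alpha\le m\sigma_\ell^2$,
- *high* if $\mu_\alpha>m\sigma_\ell^2$.

No index is high at level 0, and each index is middle at no more than $1+\log_4m$ levels.

**The Partitions.** Let $\mathcal A_{-1}$ be the trivial partition of the cube. For $\ell\ge0$, construct $\mathcal A_\ell$ in two steps.

1. Refine $\mathcal A_{\ell-1}$ according to the integers $\lfloor\sqrt{\mu_\alpha}\,(Pv_\alpha)_j/\sigma_\ell^2\rfloor$, for all $j\in[m]$ and all $\alpha$ high at level $\ell$. Call the result $\mathcal B_\ell$.
2. Among the finitely many refinements $\mathcal A$ of $\mathcal B_\ell$, let $\mathcal A_\ell$ maximize
$$\mathbb E\,\big\|\mathbb E[P\mid\mathcal A]\big\|_F^2-\sigma_\ell^2H(\mathcal A).\tag{4}$$

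Write $P_\ell=\mathbb E[P\mid\mathcal A_\ell]$. Maximality forces $P$ to be subgaussian on each cell.

**Lemma A.3 (Concentration).** *Let $\ell\ge0$, let $U$ be a fixed matrix with $\|U\|_F=1$, and put $X=\langle U,P-P_\ell\rangle/\sigma_\ell$. Then $\mathbb E[e^{X^2/2}\mid\mathcal A_\ell]\le e^2$ and $\mathbb E[X^2\mid\mathcal A_\ell]\le4$.*

*Proof.* Fix a cell $A$ and $r>0$, and let $p=\Pr[X\ge r\mid A]$. Since $X$ has mean zero on $A$, we have $p<1$. Suppose $p>0$, and split $A$ according to whether $X\ge r$.

The mean of $P$ on the part $\{X\ge r\}$ is at distance at least $r\sigma_\ell$ from its mean on $A$. So the split increases the first term of (4) by at least $\Pr[A]\,p\,r^2\sigma_\ell^2$. It increases the entropy by $\Pr[A]$ times the binary entropy of $p$, which is at most $\Pr[A]\,p\ln(e/p)$. By maximality $r^2\le\ln(e/p)$, that is, $p\le e^{1-r^2}$.

The same holds for $-U$, so $\Pr[X^2\ge x\mid A]\le2e^{1-x}$. Integrating,
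$$\mathbb E[e^{X^2/2}\mid A]\le1+\int_0^\infty\tfrac12e^{x/2}\cdot2e^{1-x}\,dx=1+2e<e^2 .$$
The second claim follows from Jensen's inequality. ∎

Next we bound the entropy of the partitions over all levels together.

**Lemma A.4 (Total Entropy).** $\sum_{\ell\ge0}\sigma_\ell^2H(\mathcal A_\ell)=O(1)$.

*Proof.* Compare $\mathcal A_\ell$ with $\mathcal B_\ell$ in (4). Since $\mathcal B_\ell$ refines $\mathcal A_{\ell-1}$,
$$\sigma_\ell^2\big(H(\mathcal A_\ell)-H(\mathcal B_\ell)\big)\le\mathbb E\|P_\ell\|_F^2-\mathbb E\|P_{\ell-1}\|_F^2 .$$
These terms telescope to at most 1.

Now consider step 1, which does nothing at level 0. Let $\alpha$ be high at level $\ell\ge1$, and put $x_{\alpha\ell}=\mu_\alpha/\sigma_\ell^2>m$. By Lemma A.3, the variable $\sqrt{\mu_\alpha}(Pv_\alpha)_j/\sigma_\ell^2$ has variance at most $4\mu_\alpha\sigma_{\ell-1}^2/\sigma_\ell^4=16x_{\alpha\ell}$ on each cell of $\mathcal A_{\ell-1}$. Rounding adds at most 1 to its standard deviation. By Fact A.2, its integer part has conditional entropy $O(\ln x_{\alpha\ell})$. Subadditivity of entropy gives
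$$\sum_{\ell\ge0}\sigma_\ell^2\big(H(\mathcal B_\ell)-H(\mathcal A_{\ell-1})\big)\le O(m)\sum_\alpha\mu_\alpha\sum_{\ell:\,x_{\alpha\ell}>m}\frac{\ln x_{\alpha\ell}}{x_{\alpha\ell}} .$$
The $x_{\alpha\ell}$ grow by a factor of 4 per level, so the inner sum is $O(\ln m/m)$. The right side is therefore $O(V\ln m)=O(1)$.

Adding the two estimates and exchanging the order of summation,
$$\sum_{\ell\ge0}\sigma_\ell^2H(\mathcal A_\ell)=\frac43\sum_{\ell\ge0}\sigma_\ell^2\big(H(\mathcal A_\ell)-H(\mathcal A_{\ell-1})\big)=O(1).\qquad∎$$

The next lemma charges each level for what it reveals about a winning row. At level $\ell$, draw $\xi'$ uniformly from the cell of $\mathcal A_\ell$ containing $\xi$, and put $P'=P(\xi')$. Given that cell, $\xi$ and $\xi'$ are independent and identically distributed.

**Lemma A.5 (Selected Row).** *Let $J=J(\xi)$ take values in $[m]$, and put $I_r=H(J\mid\mathcal A_r)-H(J\mid\mathcal A_{r+1})$. For every $\ell\ge0$ and every fixed $y\in\mathbb R^d$,*
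$$\mathbb E\big[((P-P')y)_J^2\big]\le\sigma_\ell^2\|y\|^2\Big(40+8\sum_{r\ge\ell}2^{\ell-r}I_r\Big).$$

*Proof.* Assume $\|y\|=1$. Given $\mathcal A_\ell$, the index $J$ is independent of $P'$. Lemma A.3 therefore gives
$$\mathbb E[((P'-P_\ell)y)_J^2]\le4\sigma_\ell^2.\tag{5}$$

Fix $r\ge\ell$, and put $X_j=((P_{r+1}-P_r)y)_j/\sigma_r$. This is a function of the cell of $\mathcal A_{r+1}$. Since $P_{r+1}-P_r=\mathbb E[P-P_r\mid\mathcal A_{r+1}]$, Jensen's inequality and Lemma A.3 give $\mathbb E[e^{X_j^2/2}\mid\mathcal A_r]\le e^2$ for each fixed $j$.

Within a cell of $\mathcal A_r$, let $\nu$ be the joint law of $J$ and the cell of $\mathcal A_{r+1}$, and let $\rho$ be the product of its marginals. Apply part 1 of Fact A.2 with $g=X_j^2/2$. The divergence $\mathrm{KL}(\nu\|\rho)$ averages to $I_r$ over the cells of $\mathcal A_r$, so
$$\mathbb E X_J^2\le2I_r+4 .$$

Lemma A.3 also gives $\mathbb E\|P-P_r\|_F^2\le4md\,\sigma_r^2\to0$. Hence $P-P_\ell=\sum_{r\ge\ell}(P_{r+1}-P_r)$. By the triangle inequality in $L_2$ and Cauchy–Schwarz,
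$$\mathbb E[((P-P_\ell)y)_J^2]\le\sigma_\ell^2\Big(\sum_{r\ge\ell}2^{\ell-r}\sqrt{2I_r+4}\Big)^2\le\sigma_\ell^2\Big(16+4\sum_{r\ge\ell}2^{\ell-r}I_r\Big).$$
Combine this with (5), using $(a-b)^2\le2a^2+2b^2$. ∎

Let $f^{(\ell)}=\mathbb E[f\mid\mathcal A_\ell]$ and $D_\ell=\mathbb E\|f-f^{(\ell)}\|^2$.

**Lemma A.6 (Total Variance).** $\sum_{\ell\ge0}D_\ell/\sigma_\ell^2=O(1)$.

*Proof.* Fix $\ell$ and put $f'=f(\xi')$. The difference $f_i-f'_i$ has a symmetric distribution, and it is at most $((P-P')q_i)_{J_i}$. Thus
$$D_\ell=\frac12\sum_i\mathbb E(f_i-f_i')^2=\sum_i\mathbb E(f_i-f_i')_+^2\le\sum_i\mathbb E\big[((P-P')q_i)_{J_i}^2\big].$$
Split each $q_i$ into its projections onto the low, middle and high eigenvectors at level $\ell$. Let $D_\ell^{\rm lo}$, $D_\ell^{\rm mid}$ and $D_\ell^{\rm hi}$ denote the last sum with $q_i$ replaced by the respective projection. Then $D_\ell\le3(D_\ell^{\rm lo}+D_\ell^{\rm mid}+D_\ell^{\rm hi})$.

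*Low indices.* Bounding one coordinate by the Euclidean norm,
$$D_\ell^{\rm lo}\le\sum_{\alpha\text{ low}}\mu_\alpha\,\mathbb E\|(P-P')v_\alpha\|^2\le2\sum_{\alpha\text{ low}}\mu_\alpha\,\mathbb E\|Pv_\alpha\|^2 .$$
For each $\alpha$, the sum of $\mu_\alpha/\sigma_\ell^2$ over the levels where it is low is at most $4/3$. Hence $\sum_\ell D_\ell^{\rm lo}/\sigma_\ell^2\le\frac83\mathbb E\|P\|_F^2\le\frac83$.

*High indices.* Step 1 of the construction ensures that $|((P-P')v_\alpha)_j|\le\sigma_\ell^2/\sqrt{\mu_\alpha}$ for all $j$. Bounding by the Euclidean norm again, each high index contributes at most $m\sigma_\ell^4$ to $D_\ell^{\rm hi}$. Hence
$$\sum_\ell \frac{D_\ell^{\rm hi}}{\sigma_\ell^2}\le\sum_\alpha\ \sum_{\ell:\,m\sigma_\ell^2<\mu_\alpha}m\sigma_\ell^2\le\frac43V .$$

*Middle indices.* Let $y_{i\ell}$ be the middle projection of $q_i$ at level $\ell$. Then $\|y_{i\ell}\|\le\|q_i\|$ and $\sum_\ell\|y_{i\ell}\|^2\le(1+\log_4m)\|q_i\|^2$. Apply Lemma A.5 with $y=y_{i\ell}$ and $J=J_i$. The index $J_i$ does not depend on $\ell$. Its information increments $I_r$ are nonnegative and sum to at most $\ln m$, so $\sum_{\ell\ge0}\sum_{r\ge\ell}2^{\ell-r}I_r\le2\ln m$. Therefore
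$$\sum_\ell \frac{D_\ell^{\rm mid}}{\sigma_\ell^2}\le\sum_i\|q_i\|^2\big(40(1+\log_4m)+16\ln m\big)=O(V\ln m)=O(1).\qquad∎$$

*Proof of Theorem 2.3.* The vector $f^{(-1)}$ is constant, and $f^{(\ell)}\to f$ by Lemma A.6. Hence
$$\mathbb E\langle\xi,f\rangle=\sum_{\ell\ge-1}\mathbb E\big\langle\mathbb E[\xi\mid\mathcal A_{\ell+1}],\,f^{(\ell+1)}-f^{(\ell)}\big\rangle\le\sum_{\ell\ge-1}\sqrt{2H(\mathcal A_{\ell+1})\,D_\ell}.$$
Here we used (3) and $\mathbb E\|f^{(\ell+1)}-f^{(\ell)}\|^2\le D_\ell$. By Cauchy–Schwarz, the last sum is at most
$$\Big(8\sum_{\ell\ge0}\sigma_\ell^2H(\mathcal A_\ell)\Big)^{1/2}\Big(\sum_{\ell\ge-1}D_\ell/\sigma_\ell^2\Big)^{1/2}.$$
This is $O(1)$ by Lemmas A.4 and A.6, together with $D_{-1}\le\mathbb E\|f\|^2\le V$. ∎

### A.3 Sampling and Clustering

**Proposition A.7.** *Let $m\ge2$, and let $x_1,\dots,x_k$ be independent copies of a square-integrable random vector $x$ in a separable Hilbert space. Let $P$ range over $m$-tuples of vectors whose squared norms sum to at most $B^2$. Then*
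$$\mathbb E\sup_P\Big|\frac1k\sum_{i=1}^kh_P(x_i)-\mathbb Eh_P(x)\Big|\le CB\sqrt{\frac{\ln m\cdot\mathbb E\|x\|^2}{k}} .$$

*Proof.* Both one-sided suprema are nonnegative, because $P=0$ is allowed. So the supremum of the absolute value is at most their sum. By symmetrization [24], each has expectation at most $\frac2k\mathbb E\sup_P\sum_i\xi_ih_P(x_i)$. Condition on the sample and project the vectors of $P$ onto its span. Theorem 2.3 and Jensen's inequality finish the proof. ∎

*Proof of Theorem 2.2.* After repeating tokens, an $m$-document is a matrix with $m$ rows and Frobenius norm $\sqrt m$. Apply Proposition A.7 with $x$ uniform on $Q$. The largest error over all $m$-documents, divided by $n$, has expectation $O(\sqrt{m\ln m/k})$. This is at most $\epsilon/2$ for a suitable $C$. Changing one sample changes the normalized error by at most $2/k$. By the bounded differences inequality [24], it exceeds $\epsilon$ with probability at most $e^{-k\epsilon^2/8}\le\delta$. ∎

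*Proof of Corollary 2.4.* We have
$$\min_j\|x-z_j\|^2=\|x\|^2-\max_j\big\langle(x,1),(2z_j,-\|z_j\|^2)\big\rangle .$$
The first term contributes at most $1/\sqrt N$ to the expected deviation. Proposition A.7, with $B^2=5m$, handles the second. The excess risk of an empirical minimizer is at most twice the uniform deviation.

For the converse, put $\epsilon=c'\sqrt{m\ln m/N}$ for a small constant $c'$. Since $N\ge m\ln^2m$, we have $\epsilon\le1/128$ and $\ln m\le\epsilon^{-2}$. For large $n$, Theorem 2.1 gives a query whose compressions all have size at least $cm\ln m/\epsilon^2>N$. Let $x$ be uniform on this query. No rescaled sample of size $N$ is an $(m,\epsilon)$-compression. Since $\min_{p\in P}\|x-p\|^2=2-2h_P(x)$ for unit vectors, the uniform deviation exceeds $2\epsilon$. ∎

## B Missing Proofs from Section 3

We first show that every one-sided list is a fractional merging.

**Lemma B.1.** *If $(c_1,\dots,c_k)$ is one-sided for $Q$, there are weights $\lambda_{ql}\ge0$ with $\sum_l\lambda_{ql}=1$ for every $q\in Q$ and $c_l=\sum_q\lambda_{ql}\,q$ for every $l$.*

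*Proof.* The tuples that admit such weights form a compact convex set $K\subset(\mathbb R^d)^k$. Fix a direction $(p_1,\dots,p_k)$, and put $P=\{p_1,\dots,p_k\}$. The support function of $K$ in this direction is $\sum_q\max_l\langle q,p_l\rangle=\mathrm{CH}(Q,P)$. One-sidedness gives
$$\sum_l\langle c_l,p_l\rangle\le\sum_lh_P(c_l)\le\mathrm{CH}(Q,P).$$
So no hyperplane separates $(c_1,\dots,c_k)$ from $K$. ∎

*Proof of Theorem 3.1.* By the Gilbert–Varshamov bound, $[m]^t$ contains a code with minimum distance at least $t/4$ and size at least
$$\exp\Big(t\big(\ln m-\eta-\tfrac14\ln(m-1)\big)\Big),$$
where $\eta<0.563$ is the binary entropy of $1/4$. This size is at least $m^{t/6}$. For $m=2$ this is a direct check, and for $m\ge3$ it follows from $\frac7{12}\ln m>\eta$.

Choose $n$ codewords $x$. Using an orthonormal basis $(e_{b,v})_{b\in[t],v\in[m]}$, define the query vectors and documents
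$$q_x=\frac1{\sqrt t}\sum_{b=1}^te_{b,x_b},\qquad P_b=\{e_{b,1},\dots,e_{b,m}\}.$$
Then $\mathrm{CH}(Q,P_b)=n/\sqrt t$ for every $b$.

Let $Q'$ be a one-sided $(m,\epsilon)$-compression of size $k$, with weights $\lambda_{xl}$ from Lemma B.1. Put $W_l=\sum_x\lambda_{xl}$, so that $\sum_lW_l=n$. Indices with $W_l=0$ contribute nothing. For any other $l$, draw a codeword $x$ with probability $\lambda_{xl}/W_l$, and let $\pi_{lb}$ be the law of $x_b$. Then
$$h_{P_b}(c_l)=\frac{W_l}{\sqrt t}\max_v\pi_{lb}(v).$$

Suppose $W_l\ge2$. Two independent draws coincide with probability at most $1/W_l\le1/2$, and distinct codewords agree in at most $3t/4$ positions. Hence
$$\frac1t\sum_b\max_v\pi_{lb}(v)\le\Big(\frac1t\sum_{b,v}\pi_{lb}(v)^2\Big)^{1/2}\le\sqrt{7/8}\le\frac{15}{16}.$$
The indices with $W_l<2$ have total weight at most $2k$. Averaging the error over the $t$ documents gives
$$\epsilon n\ \ge\ \frac1t\sum_b\big(\mathrm{CH}(Q,P_b)-\mathrm{CH}(Q',P_b)\big)\ \ge\ \frac{n-2k}{16\sqrt t}.$$
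Since $16\epsilon\sqrt t\le1/2$, we get $k\ge n/4$. Finally, $t\ge16$, so the largest allowed $n$ gives $k\ge m^{t/6-2}\ge m^{t/24}$. ∎

*Proof of Theorem 3.2.* We construct a fractional merging with a continuum of clusters, sample finitely many of them, and round. We use throughout that $h_P$ is positively homogeneous and 1-Lipschitz for every $m$-document $P$.

*A continuum of clusters.* Put $\beta=4\sqrt{2\ln m}/\epsilon$. For a standard Gaussian vector $y$, define
$$L(q,y)=e^{\beta\langle q,y\rangle-\beta^2/2},\qquad g(y)=\frac1n\sum_{q\in Q}L(q,y)\,q .$$
The function $L(q,\cdot)$ is the density of $N(\beta q,I)$ relative to $N(0,I)$. Thus $\mathbb EL=1$, $\mathbb EL^2=e^{\beta^2}$ and $\mathbb E\|g(y)\|^2\le e^{\beta^2}$.

Fix an $m$-document $P$, and let $p(y)\in P$ maximize $\langle y,p\rangle$, with ties broken in a fixed order. For a standard Gaussian $Z$, optimality of $p(\beta q+Z)$ gives
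$$\beta\langle q,p(\beta q+Z)\rangle\ge\beta h_P(q)+\langle Z,p(q)\rangle-h_P(Z).$$
Since $\mathbb Eh_P(Z)\le\sqrt{2\ln m}$, it follows that
$$\mathbb Eh_P(g(y))\ge\mathbb E\langle g(y),p(y)\rangle=\frac1n\sum_q\mathbb E\langle q,p(\beta q+Z)\rangle\ge\frac{\mathrm{CH}(Q,P)}n-\frac\epsilon4.\tag{6}$$

*Sampling.* Let $k=\lceil C\,m\ln m\cdot e^{\beta^2}/\epsilon^2\rceil=m^{O(1/\epsilon^2)}$, with $C$ large. If $n<16k/\epsilon^2$, the partition into singletons proves the theorem, so assume otherwise. Draw independent standard Gaussians $y_1,\dots,y_k$. By Proposition A.7,
$$\mathbb E\sup_P\Big|\sum_lh_P\big(g(y_l)/k\big)-\mathbb Eh_P(g(y))\Big|\le\frac\epsilon4,\tag{7}$$
where $P$ ranges over $m$-documents. Define
$$S_q=\frac1k\sum_lL(q,y_l),\qquad\lambda_{ql}=\frac{L(q,y_l)}{kS_q},\qquad \bar c_l=\frac1n\sum_q\lambda_{ql}\,q .$$
Then $\sum_l\lambda_{ql}=1$, and
$$\mathbb E\sum_l\|\bar c_l-g(y_l)/k\|\le\frac1n\sum_q\mathbb E|1-S_q|\le\sqrt{e^{\beta^2}/k}\le\frac\epsilon4.\tag{8}$$

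*Rounding.* Assign each $q$ independently to cluster $l$ with probability $\lambda_{ql}$, and let $c_l$ be the sum of cluster $l$. Given the Gaussians, $c_l/n$ has mean $\bar c_l$, and $\mathbb E\|c_l/n-\bar c_l\|^2\le n^{-2}\sum_q\lambda_{ql}$. By Cauchy–Schwarz,
$$\mathbb E\sum_l\|c_l/n-\bar c_l\|\le\sqrt{k/n}\le\frac\epsilon4.\tag{9}$$

For some outcome, the three random quantities in (7)–(9) sum to at most $3\epsilon/4$. Together with (6), this gives $\sum_lh_P(c_l)\ge\mathrm{CH}(Q,P)-\epsilon n$ for every $m$-document $P$. A merging never overestimates, so $(c_1,\dots,c_k)$ is an $(m,\epsilon)$-compression. ∎
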